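# ON A SHORT JUSTIFICATION OF THE CATERER ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper returns to the caterer problem of Jacobs [1], and to the algorithm by which Gaddum, Hoffman and Sokolowsky [2] solved a somewhat more general linear program. We give a shorter proof that their algorithm is correct, with the same hypotheses and conclusions. In [2], separate arguments establish optimality for a fixed value of the parameter, convexity of the optimal cost, the rule for changing the parameter, and termination. Here all four are drawn from one inequality, Lemma 2, and no result from the literature is assumed. A final section, not needed for the proof, shows that the number of steps is at most linear in the number of variables.

The program is as follows. Let $t_1,\dots,t_m$ be real numbers and let $r=(r_1,\dots,r_n)$ be a non-negative vector, where $m,n\ge1$. For $i=1,\dots,m$, let $A_i$ be a vector of 0's and 1's whose 1's occupy a non-empty interval of indices

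$$T_i=\{a_i,a_i+1,\dots,b_i\}. \tag{1}$$

We assume throughout that

$$a_i<a_p \quad\text{implies}\quad b_i\le b_p. \tag{2}$$

A pair $(X,z)$, with $X$ real and $z=(z_1,\dots,z_n)$, is *feasible* if

$$0\le z_j\le r_j \qquad (j=1,\dots,n), \tag{3}$$

$$s_i=(A_i,z)-t_i+X\ge0 \qquad (i=1,\dots,m). \tag{4}$$

Given $\lambda\ge0$, one seeks a feasible pair minimizing

$$\lambda X+z_1+\dots+z_n. \tag{5}$$

We call the $i$-th inequality of (4) *row $i$*. It *contains* the indices in $T_i$, and it is *tight* if its slack $s_i$ is zero.

The algorithm and the notions of a bounding row and a moving index are due to [2]. Our Lemma 1 is Lemma 4 of that paper, with its two arguments merged into one. The induction in our Lemma 2 comes from Lemma 1 of [2]. What we add is a correction term that lets this induction compare solutions belonging to different values of $X$. It replaces both the general convexity lemma and the case-by-case induction of [2] (Lemmas 3 and 5 there).

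The original caterer problem was later treated as a transportation problem by Prager [3], and by Szwarc and Posner [4], who give an $O(n^2)$ parametric procedure. We know these two papers only from their abstracts, and we know of no other proof of the theorem of [2]. Greedy methods for fixed data and a wider class of matrices are studied in [5]. The counting argument that gives termination in Section 5 is familiar from parametric shortest paths [6], [7].

**2. The vector attached to a fixed $X$.** Since the $A_i$ are non-negative, a feasible pair $(X,z)$ exists exactly when $(X,r)$ is feasible, that is, when

$$X\ge e_0=\max_i\,\{t_i-(A_i,r)\}.$$

Fix such an $X$. Start from $r$, and lower the coordinates $1,\dots,n$ in turn, each as far as feasibility permits. The result is a vector $z=z(X)$ such that $(X,z)$ is feasible and

$$z_k=\max\Big\{0;\ \max_{i:\,k\in T_i}\Big[t_i-X-\sum_{a_i\le j<k}z_j-\sum_{k<j\le b_i}r_j\Big]\Big\}. \tag{6}$$

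(The inner maximum is omitted if no row contains $k$.) Put $S(X)=z_1(X)+\dots+z_n(X)$. By (4) and (6), $z(X)=0$ exactly when $X\ge\max_i t_i$.

A row $i$ containing $k$ is said to *bound* $k$ if its bracket in (6) equals $z_k$. The difference between $z_k$ and that bracket is $s_i+\sum_{k<j\le b_i}(r_j-z_j)$, a sum of non-negative terms. Hence, for $k\in T_i$,

$$\text{row } i \text{ bounds } k \iff \text{row } i \text{ is tight and } z_j=r_j \text{ for } k<j\le b_i. \tag{7}$$

**3. The algorithm and what it accomplishes.** Examine $k=1,\dots,n$ in order. Call $k$ *moving* if $z_k>0$ and no row bounding $k$ contains a moving index less than $k$. By (6), every $k$ with $z_k>0$ is bounded by some row. So, whether or not $k$ is itself moving,

$$\text{if } z_k>0, \text{ some row bounding } k \text{ contains a moving index} \le k. \tag{8}$$

Let $M=M(X)$ be the set of moving indices, and let $v=v(X)$ have coordinates 1 on $M$ and 0 elsewhere. By (8), $M$ is empty exactly when $z=0$. Let $\alpha$ be the least of the numbers

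$$z_k\quad(k\in M),\qquad\qquad s_i\quad(|T_i\cap M|=2), \tag{9}$$

with $\alpha=\infty$ if $M$ is empty.

The algorithm starts at $(e_0,z(e_0))$. As long as $M$ is not empty, it makes a *step*: it replaces $(X,z)$ by $(X+\alpha,\,z-\alpha v)$ and determines $M$ and $\alpha$ afresh.

**Theorem** (Gaddum, Hoffman and Sokolowsky). *Assume (1) and (2).*

*(a) For each $X\ge e_0$ and each $k$, the vector $z(X)$ minimizes $w_1+\dots+w_k$ among all $w$ with $(X,w)$ feasible.*

*(b) For each $X\ge e_0$ we have $\alpha>0$, and $z(X+h)=z(X)-h\,v(X)$ for all real $h$ with $0\le h\le\alpha$. In particular, $S$ has slope $-|M(X)|$ between $X$ and $X+\alpha$.*

*(c) The algorithm stops after finitely many steps, at $X=\max_i t_i$. On $[e_0,\infty)$, the functions $z_j(X)$ and $S(X)$ are polygonal and non-increasing, and $S$ is convex.*

*(d) Let $e_1<\dots<e_d$ be the values of $X$ at which the algorithm finds that $|M|$ has decreased. Put $\sigma_\delta=|M(e_\delta)|$ for $0\le\delta\le d$, and $\sigma_{-1}=\infty$. Then $\sigma_0>\dots>\sigma_d=0$, and $(e_\delta,z(e_\delta))$ minimizes (5) whenever $\sigma_\delta\le\lambda\le\sigma_{\delta-1}$. For $\lambda<0$, (5) has no minimum.*

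Thus, for a given $\lambda\ge0$, one may stop as soon as $|M|\le\lambda$.

**4. Comparing $z(X)$ with an arbitrary feasible pair.** In this section $X\ge e_0$ is fixed. The symbols $z$ and $v$, and the words "tight", "bounds" and "moving", refer to this $X$.

**Lemma 1.** *No row contains three moving indices, and no tight row contains two.*

*Proof.* Let row $i$ contain moving indices $j<k$, and let row $p$ bound $k$. Since $k$ is moving, row $p$ does not contain $j$. Thus $a_i\le j<a_p$, and (2) gives $b_i\le b_p$. By (7), every $l$ with $k<l\le b_i$ satisfies $z_l=r_l$ and is bounded by row $p$.

Since row $p$ contains $k$, no such $l$ is moving. This gives the first assertion. If row $i$ were tight, it would bound $k$, by (7). As it contains $j$, the index $k$ could not then be moving. This gives the second. ∎

**Lemma 2.** *If $(Y,w)$ is any feasible pair, then all partial sums $u_1+\dots+u_k$ of the vector*

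$$u=w-z+(Y-X)\,v$$

*are non-negative.*

*Proof.* By induction on $k$, it suffices to find for each $k$ an index $a\le k$ with $u_a+\dots+u_k\ge0$.

If $z_k=0$, then $v_k=0$ and $u_k=w_k\ge0$, so we take $a=k$.

If $z_k>0$, choose a row $i$ as in (8). It is tight, so by Lemma 1 it contains exactly one moving index, and that index is at most $k$. Therefore

$$(A_i,u)\ \ge\ (t_i-Y)-(t_i-X)+(Y-X)\ =\ 0,$$

while (7) gives $u_j=w_j-r_j\le0$ for $k<j\le b_i$. Removing these terms from $(A_i,u)$ leaves $u_{a_i}+\dots+u_k\ge0$. ∎

**5. Passing from one value of $X$ to the next.** We now deduce the theorem.

*Proof of (a).* Take $Y=X$ in Lemma 2.

*Proof of (b).* The numbers (9) are positive, by the definition of $M$ and Lemma 1. Let $0\le h\le\alpha$. At the pair $(X+h,\,z-hv)$, row $i$ has slack

$$s_i+h\,(1-|T_i\cap M|). \tag{10}$$

Since $|T_i\cap M|\le2$, the choice of $\alpha$ makes this pair feasible. By (a) at $X+h$, the partial sums of $z(X+h)$ are at most those of $z-hv$. By Lemma 2, they are at least those of $z-hv$. The two vectors are therefore equal.

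*Proof of (c).* Let $e_0\le X<Y$. Apply Lemma 2 at $X$ to the pair $(Y,z(Y))$, apply it at $Y$ to the pair $(X,z(X))$, and add. We find that all partial sums of $(Y-X)\,(v(X)-v(Y))$ are non-negative. In other words, each of the counts

$$q_k(X)=|M(X)\cap\{1,\dots,k\}|$$

is a non-increasing function of $X$.

At the end of a step, either a coordinate that was moving has become zero, or a row containing two indices that were moving has become tight. In both cases $M$ changes, in the latter by Lemma 1. So the non-negative integer $q_1+\dots+q_n$ decreases at every step, and the algorithm stops. By (b), it stops at the first $X\ge e_0$ with $z(X)=0$, which is $\max_i t_i$.

It now follows from (b) that the $z_j$ and $S$ are polygonal and non-increasing. The slope $-q_n$ of $S$ is non-decreasing, so $S$ is convex.

*Proof of (d).* We have seen that $|M|=q_n$ never increases and ends at 0. By (a), minimizing (5) amounts to minimizing $\lambda X+S(X)$ over $X\ge e_0$. This function has slope $\lambda-\sigma_\delta$ between $e_\delta$ and $e_{\delta+1}$, where $e_{d+1}=\infty$. If $\sigma_\delta\le\lambda\le\sigma_{\delta-1}$, it is non-increasing to the left of $e_\delta$ and non-decreasing to the right. If $\lambda<0$, its final slope is negative, so it is unbounded below. ∎

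Two further observations of [2] follow as well.

**Corollary 1.** *Part (a) holds under (1) alone.*

*Proof.* When $Y=X$, the vector $v$ drops out of Lemma 2. Any row bounding $k$ then serves in its proof, and Lemma 1 is not needed. ∎

**Corollary 2.** *Under (1) and (2), replacing $r$ by $z(X)$ leaves $z(Y)$ unchanged for all $Y\ge X\ge e_0$.*

*Proof.* By (c), $z(Y)$ lies in the smaller feasible set, and so it still minimizes every partial sum there. By (a), this property determines the vector (6) of the new problem. ∎

**6. The number of steps is less than $3n$.** In [2] the number of steps is shown only to be finite. We close with a linear bound.

**Proposition.** *Under (1) and (2), the algorithm makes at most $n+\min(m,\,2n-1)$ steps.*

*Proof.* Suppose that, at the start of a step, indices $j<k$ lie in a tight row $i$, and $z_k>0$. We claim that they lie in a common tight row at the end of the step. By (8), some tight row $p$ contains $k$ and a moving index $l\le k$. If $l\ge j$, row $i$ contains $j$, $k$ and $l$; if $l<j$, row $p$ does. By Lemma 1 and (10), the row in question stays tight, which proves the claim.

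Charge each step to a coordinate $k$ or an interval $T_i$ at which the minimum in (9) is attained. A coordinate is charged at most once, since it remains zero afterwards.

If $T_i$ is charged, row $i$ is tight at the end of that step. Suppose $T_i$ contained moving indices $j<k$ at the start of a later step. Then $z_k$ would have been positive up to that time, by (c). By the claim, $j$ and $k$ would still lie in a common tight row, contrary to Lemma 1. So an interval, too, is charged at most once.

Finally, (2) shows that distinct intervals have distinct values of $a_i+b_i$, and these values lie between 2 and $2n$. There are therefore at most $\min(m,\,2n-1)$ distinct intervals. ∎
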